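# A Short Proof of the Posterior Variance Inequality for Normal Priors and Log-Concave Likelihood Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a multivariate normal prior and a log-concave likelihood function, the posterior variance-covariance matrix never exceeds that of the prior. A short, self-contained proof is given. The best constant $K$ in an inequality for marginal likelihoods is first bounded by $2^m$ in dimension $m$. One change of variables then shows that $K\le\sqrt K$, so that $K=1$, and the variance inequality follows. The proof uses no theorem on integrals of log-concave functions, no univariate case, no induction on the dimension, and no smoothing of the likelihood.

**Keywords:** posterior variance; log-concavity; normal prior; marginal likelihood

## Introduction

This paper concerns the main theorem of Nygren [1]: if the prior is multivariate normal and the likelihood is log-concave, then the prior variance-covariance matrix minus the posterior one is positive semidefinite. Nygren uses it to study two-block Gibbs samplers. The proof in [1] treats the univariate case by positioning a normal density so that it crosses the posterior symmetrically, a step deferred to a supplement. It then removes a strictness assumption by a limit, and reaches higher dimensions through Prékopa's theorem [2] that marginals of log-concave functions are log-concave.

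The result also follows quickly from Prékopa's theorem alone, or from the variance inequality of Brascamp and Lieb [3, Theorem 4.1]. In both derivations the cited theorem contains the difficulty. The elementary proofs of Prékopa's theorem combine induction on the dimension with a univariate argument, by monotone transport or by level sets [4, Theorem 3.3]. The Brascamp–Lieb inequality is proved for smooth densities, by induction [3] or by solving an elliptic equation [5, Theorem 2.1], and is then extended by approximation. Other routes require a diffusion semigroup [6] or an optimal transport map [7]. The proof given here needs none of these steps. Its tools are Tonelli's theorem and affine changes of variables.

The closest earlier argument is the symmetrization proof of Prékopa's theorem by Brascamp and Lieb, presented in [8] and [4, Section 3.1.3]. We take from it the passage to sum and difference coordinates, in which a product of two copies of a log-concave function becomes even in the difference. We also borrow the device of applying a best constant to the inner integral. This goes back to Ball (see [9]) and was used for even log-concave functions by Nakamura and Tsuji [10] and Milman [11]. Their arguments continue through extremizers, the preservation of log-concavity under convolution, and the central limit theorem.

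Our contribution is the observation that in the present problem the best constant is bounded by its own square root. Any finite bound on it therefore finishes the proof. This is in the spirit of the tensor power trick, although the dimension stays fixed. We are not aware of an earlier proof along these lines.

The next section states the theorems, and a concluding discussion compares the proof with its nearest predecessor. Appendix A contains the complete argument.

## Main Theorems

A function $f:\mathbf R^m\to[0,\infty)$ is *log-concave* if

$$f(\lambda x+(1-\lambda)z)\ge f(x)^\lambda f(z)^{1-\lambda}\qquad(x,z\in\mathbf R^m,\ 0<\lambda<1).$$

Such a function may have zeros and discontinuities. It is Lebesgue measurable because its superlevel sets are convex. As usual, speaking of a posterior presupposes that its normalizing constant is positive and finite.

### Variance Inequalities

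The following is Theorem 1 of [1]. The matrix $\Sigma$ is allowed to be singular.

**Theorem 1** *Let the prior for $\beta\in\mathbf R^m$ be normal with mean $X\mu$ and variance-covariance matrix $\Sigma$, and let the likelihood $f(\mathbf y|\cdot)$ be log-concave. Then the posterior has finite second moments, and*

$$\Sigma-\operatorname{Var}(\beta|X\mu,\Sigma,\mathbf y)\tag{1}$$

*is positive semidefinite.*

*Proof* Given in Appendix A. □

Nygren's refinement for a data precision bounded from below follows by the same reduction as in [1].

**Corollary 1** *In Theorem 1, let $\Sigma=P^{-1}$. Let $P^D_{LB}$ be a positive semidefinite matrix for which $f(\mathbf y|\beta)\exp(\frac12\beta^TP^D_{LB}\beta)$ is log-concave in $\beta$. Then*

$$(P+P^D_{LB})^{-1}-\operatorname{Var}(\beta|X\mu,\Sigma,\mathbf y)$$

*is positive semidefinite.*

*Proof* Multiply the likelihood by $\exp(\frac12\beta^TP^D_{LB}\beta)$ and divide the prior density by the same factor. The posterior is unchanged, and the renormalized prior is normal with precision $P+P^D_{LB}$. Now use Theorem 1. □

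### A Marginal Likelihood Inequality

Let $\phi$ be the standard normal density on $\mathbf R^m$. For a likelihood $f$, write

$$M_f(t)=\int f(x)\,\phi(x-t)\,dx$$

for the marginal likelihood under the prior $N(t,I)$. Theorem 1 comes from letting $t\to0$ in the next inequality.

**Theorem 2** *For every log-concave $f$ on $\mathbf R^m$ and every $t\in\mathbf R^m$,*

$$M_f(t)\,M_f(-t)\le M_f(0)^2.\tag{2}$$

*Proof* Given in Appendix A. □

Inequality (2) is a known special case of Prékopa's theorem, and the passage from it to Theorem 1 is standard. The simplification lies in the direct proof of (2).

## Concluding Discussion

The symmetrization proof of Brascamp and Lieb reduces log-concavity of marginals to a statement about even functions. In our setting that statement is $M_g(t)\le M_g(0)$ for even log-concave $g$, a case of Anderson's inequality [12]. To obtain their statement with the exact constant 1, they reduce by induction to a single variable of integration, truncate, decompose the function into level sets, and compare slices of symmetric convex sets.

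All four steps can be dropped. It is enough to prove the even statement with some finite constant, which takes one pointwise inequality and one integration. The change of variables, which is needed for the reduction anyway, then improves the constant to 1. Since the likelihood is never differentiated or approximated, the indicator of a convex constraint set is covered by the same lines as a logistic or Poisson likelihood.

## Appendix A: Variance Inequalities

Two claims lead to Theorem 2, from which Theorem 1 is deduced. All integrals are over $\mathbf R^m$ and have nonnegative integrands.

**Claim 1** *If $g$ is even and log-concave, then $M_g(t)\le 2^mM_g(0)$ for every $t$.*

*Proof* Evenness and log-concavity give

$$\sqrt{g(x)g(z)}=\sqrt{g(x)g(-z)}\le g\Big(\frac{x-z}2\Big).$$

Taking $z=x$ shows that $g\le g(0)$, so everything below is finite. The same inequality holds for $\phi$, which is also even and log-concave, and we use it at the points $x-t$ and $z-t$. Multiplying the two inequalities, we find that $a(x)=g(x)\phi(x-t)$ satisfies

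$$\sqrt{a(x)a(z)}\le (g\phi)\Big(\frac{x-z}2\Big).$$

Hence

$$M_g(t)=\int a(x)\,dx\le\sup_z\sqrt{a(z)}\int\sqrt{a(x)}\,dx\le\sup_z\int(g\phi)\Big(\frac{x-z}2\Big)dx=2^mM_g(0).\qquad\square$$

Keeping $m$ fixed, let $K$ be the smallest constant such that

$$M_g(t)\le K\,M_g(0)\quad\text{for all even log-concave }g\text{ on }\mathbf R^m\text{ and all }t\in\mathbf R^m.\tag{3}$$

By Claim 1 and the example $g\equiv1$, this constant exists and $1\le K\le2^m$.

**Claim 2** *If $f$ is log-concave, then $M_f(t)M_f(-t)\le K\,M_f(0)^2$ for every $t$.*

*Proof* For each $u\in\mathbf R^m$, the function

$$g_u(v)=f\Big(\frac{u+v}{\sqrt2}\Big)f\Big(\frac{u-v}{\sqrt2}\Big)$$

is even and log-concave in $v$. The substitution $x=(u+v)/\sqrt2$, $z=(u-v)/\sqrt2$ is orthogonal, and

$$|x-t|^2+|z+t|^2=|u|^2+|v-\sqrt2\,t|^2.$$

By Tonelli's theorem,

$$M_f(t)M_f(-t)=\iint f(x)f(z)\,\phi(x-t)\phi(z+t)\,dx\,dz=\int M_{g_u}(\sqrt2\,t)\,\phi(u)\,du.\tag{4}$$

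By (3), the right side is at most $K\int M_{g_u}(0)\phi(u)\,du$. By (4) with $t=0$, this equals $K\,M_f(0)^2$. □

*Proof of Theorem 2* If $g$ is even and log-concave, then $M_g(-t)=M_g(t)$, so Claim 2 gives $M_g(t)\le\sqrt K\,M_g(0)$. Since $K$ is the smallest constant in (3), we have $K\le\sqrt K$. As $1\le K<\infty$, this forces $K=1$, and Claim 2 becomes (2). □

*Proof of Theorem 1* Write $\beta=X\mu+\Sigma^{1/2}\xi$, where $\xi$ has prior density $\phi$. The likelihood $f(x)=f(\mathbf y|X\mu+\Sigma^{1/2}x)$ for $\xi$ is log-concave, and the posterior density of $\xi$ is $f\phi/M_f(0)$.

Let $\xi,\xi'$ be independent draws from this posterior. Since $e^{t^Tx}\phi(x)=e^{|t|^2/2}\phi(x-t)$, Theorem 2 gives

$$E\,e^{t^T(\xi-\xi')}=e^{|t|^2}\,\frac{M_f(t)M_f(-t)}{M_f(0)^2}\le e^{|t|^2}.$$

Fix a unit vector $w$. The variable $D=w^T(\xi-\xi')$ is symmetric, so for $s>0$,

$$1+\tfrac12s^2E[D^2]\le E\cosh(sD)=E\,e^{sD}\le e^{s^2}.$$

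Thus $E[D^2]$ is finite, and conditioning on $\xi'$ shows that $w^T\xi$ has a finite second moment. Moreover,

$$\operatorname{Var}(w^T\xi|\mathbf y)=\tfrac12E[D^2]\le\lim_{s\downarrow0}\frac{e^{s^2}-1}{s^2}=1.$$

Therefore $I-\operatorname{Var}(\xi|\mathbf y)$ is positive semidefinite. So is $\Sigma^{1/2}\big(I-\operatorname{Var}(\xi|\mathbf y)\big)\Sigma^{1/2}$, which is the matrix (1). □
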